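# A short hardness proof for the demand-paths checking problem in preemptive pickup and delivery

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of a theorem of Kerivin, Lacroix and Mahjoub: deciding whether demands can be carried, with reloads, along a given vehicle closed walk is NP-complete, even if the vehicle holds one demand at a time, visits no vertex more than twice, and is at the depot only at the start and at the end. The proof writes the walk down directly from an instance of 3-colouring. We also give a direct proof of their integer formulation of the unitary problem, in which a circuit attached to the destination of a demand has to be discarded or forbidden.

**Keywords** pickup and delivery · reloads · complexity · graph colouring · integer linear programs

## 1 Introduction

In the *Single-vehicle Preemptive Pickup and Delivery Problem (SPPDP)*, a vehicle may leave a demand at an intermediate vertex and collect it on a later visit. This operation is called a *reload*. An instance consists of a simple strongly connected digraph $D=(V,A)$ with arc costs, a depot $v_0\in V$, a capacity $Q$ and a non-empty set $P$ of demands. Demand $p$ has an origin $o^p$, a destination $d^p\neq o^p$ and a volume $q^p$ with $0<q^p\le Q$.

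The vehicle follows a closed walk $C$ that starts at $v_0$ and repeats no arc. We call a path *admissible* if all its arcs occur in $C$, in the same order but not necessarily consecutively. A *feasible solution* consists of such a walk $C$ and an admissible $o^pd^p$-path $K_p$ for each $p\in P$, such that no arc carries a total volume above $Q$. The problem is *unitary* if no two demands fit in the vehicle together. The capacity condition then says that the paths $K_p$ are arc-disjoint.

Kerivin et al. (2012) asked whether the walk alone is enough to represent a solution. This leads to the *Demand-Paths Checking Problem (DPCP)*. We are given the demands, the capacity and the walk $C$, viewed as an Eulerian closed walk of the digraph $D'$ formed by its arcs, and we must decide whether $C$ can be completed to a feasible solution. Their main complexity result is that the DPCP is NP-complete, even in the unitary case with at most two visits to each vertex and no intermediate visit to the depot. It is the reason why their models keep variables for the demand paths.

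Our purpose is to give a simpler proof of this theorem, with all its restrictions. Section 2 reviews the earlier arguments. Section 3 contains the proof, which relies only on the NP-completeness of 3-colouring. Section 4, which is independent of it, shortens the proof of their formulation for the unitary SPPDP and makes a small correction to its statement. Section 5 concludes.

We end this section with some notation. Paths and circuits repeat no vertex, apart from the two ends of a circuit. For $W\subseteq V$, let $\overline W=V\setminus W$, and let $\delta^{\rm out}(W)$ and $\delta^{\rm in}(W)$ be the sets of arcs leaving and entering $W$. The arcs and the demands with both ends in $W$ form the sets $A[W]$ and $P[W]$. For a vector $z$ and an arc set $F$, we write $z(F)=\sum_{a\in F}z_a$.

## 2 Literature overview

The proof of Kerivin et al. (2012, Theorem 1 and Appendix) starts from the NP-completeness of the arc-disjoint paths problem in acyclic digraphs (Vygen 1995) and makes two reductions. The first produces a so-called quasi-topological digraph. It completes a topological order to a Hamiltonian path, replaces each vertex of large degree by a routing gadget, and blocks the added arcs with extra demands. The second contracts the arcs outside the Hamiltonian path to obtain the vehicle walk. We are not aware of a shorter proof in the literature.

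The proof below makes one reduction, with one kind of block, and assumes no hardness result on disjoint paths. Its underlying principle is classical: a path selects one of several parallel tracks, and other paths test the arcs left free. This goes back to Even et al. (1976). Reductions from satisfiability for disjoint time-respecting paths appear in Klobas et al. (2021). What we add is a way to lay the tracks along a single walk with two visits per vertex. The order of the walk then confines each selecting demand to its own block, so no degree reduction and no blocking demands are needed.

For the unitary formulation, Kerivin et al. (2012) invoke a characterization of feasibility by impregnable Eulerian subgraphs, proved in Kerivin et al. (2010). They then turn such a subgraph into a violated inequality. We obtain the inequality directly from the circuit-splicing procedure of Hierholzer (1873). The idea of dropping a load in order to serve another cycle of demands is familiar from the preemptive stacker crane problem (Atallah and Kosaraju 1988; Frederickson and Guan 1992). See also the tree representation of Kerivin et al. (2011).

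## 3 The demand-paths checking problem

The *3-colouring problem* asks whether the nodes of a simple undirected graph can be given colours in $\{1,2,3\}$ so that adjacent nodes have different colours. It is NP-complete (Garey et al. 1976).

**Theorem 1** (Kerivin et al. 2012) *The DPCP is NP-complete. This remains true when $Q$ and all volumes equal $1$, every vertex of the simple digraph $D'$ occurs at most twice in $C$, and $v_0$ occurs only at the two ends of $C$.*

*Proof* The demand paths form a certificate, so the problem is in NP. Let $G$ be an instance of 3-colouring with nodes $1,\dots,n$, none of which, we may assume, is isolated.

*Construction.* Besides $v_0$, create

- for each node $i$, four vertices $s_i,t_i,u_i,w_i$ and a *node demand* from $s_i$ to $t_i$;
- for each edge $e$ and each colour $k$, two vertices $o_{ek},d_{ek}$ and an *edge demand* from $o_{ek}$ to $d_{ek}$.

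Set $Q$ and all volumes to $1$. For a node $i$ and a colour $k$, the *track* $T_{ik}$ is the concatenation, in any order, of the pairs $o_{ek}\,d_{ek}$ over the edges $e$ incident with $i$. Define the *blocks* $B_i$ and the walk $C$ as the vertex sequences

$$B_i \;=\; s_i\;u_i\;T_{i1}\;w_i\;u_i\;T_{i2}\;w_i\;t_i\;s_i\;T_{i3}\;t_i,$$

$$C\;=\;v_0\;B_1\,B_2\cdots B_n\;v_0 .$$

Let $D'$ have one arc for each step of $C$. Parallel arcs are allowed for now and will be removed at the end. Then $C$ is an Eulerian closed walk of $D'$, its length is linear in the size of $G$, and every vertex occurs in it exactly twice.

*Admissible paths.* Let $e=ij$. The only arcs leaving $o_{ek}$ are two arcs to $d_{ek}$, one in $T_{ik}$ and one in $T_{jk}$. These two arcs are therefore the admissible paths of this edge demand.

The first and last arcs of an admissible $s_it_i$-path lie in $B_i$. As the path follows the order of $C$, all its arcs lie in $B_i$. A track vertex occurs at most once in $B_i$, so the path traverses the whole of any track that it enters. It cannot use the arc $(t_i,s_i)$. Nor can it use $(w_i,u_i)$, because it reaches $w_i$ only after $u_i$. The remaining possibilities are

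$$s_i\,u_i\,T_{i1}\,w_i\,t_i,\qquad s_i\,u_i\,T_{i2}\,w_i\,t_i,\qquad s_i\,T_{i3}\,t_i,$$

and all three are admissible.

*Equivalence.* Routing the node demands thus amounts to choosing a colour $f(i)$ for each node $i$, the demand of $i$ occupying the track $T_{i,f(i)}$ and no other. Two node demands never share an arc, and neither do two edge demands. The edge demand of $e=ij$ and $k$ has a free arc unless $f(i)=f(j)=k$. Hence all demands can be routed if and only if $G$ is 3-colourable.

Finally, subdivide every arc by a new vertex. This preserves admissibility and arc-disjointness, makes $D'$ simple, and adds only vertices that occur once in $C$. Since $D'$ is strongly connected, we may take $D=D'$. □

## 4 The unitary SPPDP

We now turn to the formulation of Kerivin et al. (2012, Theorem 4). The *incidence vector* $(x,y)$ of a solution is the binary vector with $y_a=1$ exactly when $a\in C$, and $x^p_a=1$ exactly when $a\in K_p$. Let $b^p_v$ be $1$ if $v=o^p$, $-1$ if $v=d^p$, and $0$ otherwise. Their constraints are

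$$y(\delta^{\rm out}(W))\ge y_a \qquad \forall\, W\ni v_0,\ a\in A[\overline W],\tag{1}$$

$$y(\delta^{\rm out}(v))=y(\delta^{\rm in}(v))\qquad \forall\, v\in V,\tag{2}$$

$$x^p(\delta^{\rm out}(v))-x^p(\delta^{\rm in}(v))=b^p_v\qquad \forall\, p\in P,\ v\in V,\tag{3}$$

$$x^p(\delta^{\rm out}(W))\ge x^p(\delta^{\rm out}(v))\qquad \forall\, p\in P,\ W\supseteq\{o^p,d^p\},\ v\in\overline W,\tag{4}$$

$$x^p(\delta^{\rm out}(v))\le 1\qquad \forall\, p\in P,\ v\in V,\tag{5}$$

$$\sum_{p\in P}x^p_a\le y_a\qquad \forall\, a\in A,\tag{6}$$

together with

$$y(\delta^{\rm out}(W))-\sum_{p\in P[\overline W]}x^p(\delta^{\rm out}(W))+M\sum_{p\in P[W]}x^p(\delta^{\rm out}(W))\ge 1\tag{7}$$

for every $W\ni v_0$ such that $P=P[W]\cup P[\overline W]$ and $P[\overline W]\ne\emptyset$. Here $M\ge0$ is arbitrary. Taking $M=0$ gives their *vulnerability constraints*, and taking $M$ large gives their *relaxed vulnerability constraints*.

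**Proposition 1** *The incidence vector of every feasible solution to the unitary SPPDP satisfies (1)–(7).*

*Proof* Constraints (1) and (2) hold for a closed walk through $v_0$, constraints (3)–(5) hold for an $o^pd^p$-path, and (6) holds because the paths are arc-disjoint and contained in $C$.

Let $W$ be as in (7). By (6), each arc of $\delta^{\rm out}(W)$ contributes a non-negative amount to the left-hand side. The vehicle must visit $\overline W$, since $P[\overline W]\neq\emptyset$. When it first leaves $W$, it has not yet visited the origin of any demand of $P[\overline W]$. The arc it then uses contributes at least $1$. □

The converse needs some care, because the constraints allow $x^p$ to contain a circuit through $d^p$. For example, take a single demand from $v_0$ to $d$, and the four arcs $(v_0,d)$, $(d,z)$, $(z,d)$, $(d,v_0)$. Set $y=1$ on all four and $x^p=1$ on the first three only. Then (1)–(7) hold, but $x^p$ is not the incidence vector of a path. The set equality stated by Kerivin et al. (2012, Theorem 4) must therefore be read up to such circuits. They have no effect on $y$, and hence none on the cost.

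**Proposition 2** *Let $(x,y)$ be a binary vector satisfying (1)–(7). For each $p\in P$, the support of $x^p$ is an $o^pd^p$-path $K_p$, possibly followed by one circuit through $d^p$. The support $A_y$ of $y$ can be ordered into a closed walk $C$ that forms a feasible solution with the paths $K_p$.*

*Proof* By (3), the support of $x^p$ decomposes into an $o^pd^p$-path $K_p$ and circuits. By (5), the circuits are vertex-disjoint and can meet $K_p$ only at $d^p$. If one of them avoided $d^p$, the complement of its vertex set would violate (4). So the support is a walk $R_p$ from $o^p$ to $d^p$ of the stated form.

Call an arc of $A_y$ *empty* if it lies in no $R_p$. By (6), the walks $R_p$ and the empty arcs partition $A_y$. We call them *pieces*. Replacing each piece by one arc from its first vertex to its last preserves the balance (2), so the resulting digraph decomposes into circuits. This partitions the pieces into *rounds*, that is, cyclic sequences in which each piece ends where the next begins.

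Start with the trivial walk $C$ at $v_0$. While $C$ visits an end $v$ of a piece of some unused round, insert that round into $C$ at a visit to $v$, beginning with its piece that starts at $v$. Each piece is inserted whole, and later insertions preserve the relative order of its arcs. Thus $K_p$ is admissible once $R_p$ has been used. It remains to show that all pieces are used.

Let $W$ be the vertex set of $C$ when the procedure stops. A used piece has all its vertices in $W$, and an unused piece has both ends in $\overline W$. Hence $P=P[W]\cup P[\overline W]$, and every arc of $A_y$ leaving $W$ lies in a piece $R_p$ with $p\in P[\overline W]$. The left-hand side of (7) is therefore $0$, which forces $P[\overline W]=\emptyset$. It follows that every $R_p$ is used and that no arc of $A_y$ leaves $W$. By (1), no arc of $A_y$ lies in $A[\overline W]$, so every empty arc is used too. □

The two propositions give the following.

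**Theorem 2** *For the unitary SPPDP and every $M\ge0$, a vector $y$ represents the vehicle walk of a feasible solution if and only if it extends to a binary solution $(x,y)$ of (1)–(7). If the equations $x^p(\delta^{\rm out}(d^p))=0$, $p\in P$, are added, the binary solutions are exactly the incidence vectors of the feasible solutions.* □

## 5 Concluding remarks

We have proved the NP-completeness of the DPCP, under all its original restrictions, with a walk along which each demand has at most three admissible paths. We have also justified the unitary formulation without impregnable subgraphs. The separation results of Kerivin et al. (2012) and their formulation for general volumes have not been revisited.

The construction of Section 3 gives slightly more than Theorem 1. All origins and destinations are distinct, and every admissible path involves at most one reload, at $u_i$ or $w_i$. So the theorem remains true if each demand may be reloaded at most once.

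With no reloads, the same restricted problem is polynomial-time solvable. A demand path is then a consecutive part of $C$ and is determined by its first arc. Each demand therefore has at most two candidate paths, and choosing arc-disjoint ones is an instance of 2-satisfiability.

## References

Atallah MJ, Kosaraju SR (1988) Efficient solutions to some transportation problems with applications to minimizing robot arm travel. SIAM Journal on Computing 17:849–869

Even S, Itai A, Shamir A (1976) On the complexity of timetable and multicommodity flow problems. SIAM Journal on Computing 5:691–703

Frederickson GN, Guan DJ (1992) Preemptive ensemble motion planning on a tree. SIAM Journal on Computing 21:1130–1152

Garey MR, Johnson DS, Stockmeyer L (1976) Some simplified NP-complete graph problems. Theoretical Computer Science 1:237–267

Hierholzer C (1873) Ueber die Möglichkeit, einen Linienzug ohne Wiederholung und ohne Unterbrechung zu umfahren. Mathematische Annalen 6:30–32

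Kerivin HLM, Lacroix M, Mahjoub AR (2010) On the complexity of the Eulerian closed walk with precedence path constraints problem. Electronic Notes in Discrete Mathematics 36:899–906

Kerivin HLM, Lacroix M, Quilliot A, Toussaint H (2011) Tree based models and algorithms for the preemptive asymmetric Stacker Crane problem. RAIRO Operations Research 45:179–207

Kerivin HLM, Lacroix M, Mahjoub AR (2012) Models for the single-vehicle preemptive pickup and delivery problem. Journal of Combinatorial Optimization 23:196–223

Klobas N, Mertzios GB, Molter H, Niedermeier R, Zschoche P (2021) Interference-free walks in time: temporally disjoint paths. arXiv:2105.08335

Vygen J (1995) NP-completeness of some edge-disjoint paths problems. Discrete Applied Mathematics 61:83–90
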